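# SHARP PARAMETER CONDITIONS FOR THE FAST CONVERGENCE OF A RELAXED INERTIAL PROXIMAL ALGORITHM

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Attouch and Cabot proved that their relaxed inertial proximal algorithm minimizes a convex function at the rate $\mathcal O(1/t_k^2)$ under Nesterov's condition $t_{k+1}^2-t_k^2\le t_{k+1}$. We show that relaxation weakens this condition: under a mild regularity assumption, one may add $1/\rho_k-1/\rho_{k-1}$ to its right-hand side, where $\rho_k$ is the relaxation parameter. We also weaken the monotonicity assumptions and obtain faster rates when the proximal steps grow. A counterexample shows that the new condition is sharp. In particular, take inertia $1-\alpha/k$ with $\alpha>1$, relaxation $\beta/k^2$, and a proximal parameter proportional to $k^2$. In infinite dimension, the rate $\mathcal O(1/k^2)$ holds for all convex functions with a minimizer if and only if $\beta(3-\alpha)\le 2(\alpha-1)^2$. In that case the rate is $o(1/k^2)$ and the iterates converge weakly.

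*Key words.* Inertial proximal method; relaxation; Moreau envelope; Lyapunov analysis; convex interpolation.

## 1. INTRODUCTION

Let $\mathcal H$ be a real Hilbert space, and let $\Phi:\mathcal H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, with $S:=\operatorname{argmin}\Phi\ne\emptyset$. We study the Relaxed Inertial Proximal Algorithm of Attouch and Cabot [1, 2]. Given $x_0,x_1\in\mathcal H$, it reads, for $k\ge1$,

$$
\text{(RIPA)}\qquad
\begin{cases}
y_k=x_k+\alpha_k(x_k-x_{k-1}),\\
x_{k+1}=(1-\rho_k)y_k+\rho_k\operatorname{prox}_{\mu_k\Phi}(y_k).
\end{cases}
$$

Progress is measured with the Moreau envelope $\Phi_\mu(x)=\min_\xi\{\Phi(\xi)+\frac1{2\mu}\|x-\xi\|^2\}$. With $p_k=\operatorname{prox}_{\mu_k\Phi}(x_k)$, we set

$$
F_k:=\Phi_{\mu_k}(x_k)-\min\Phi=\Phi(p_k)-\min\Phi+\frac1{2\mu_k}\|x_k-p_k\|^2. \tag{1}
$$

Our aim is to determine which parameters make $F_k$ decay at the accelerated rate for every $\Phi$.

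**1.1. The rate of Attouch and Cabot.** Suppose that $\alpha_k\ge0$ and that

$$
t_k:=1+\sum_{l\ge k}\prod_{j=k}^l\alpha_j<+\infty\quad\text{for all }k\ge1. \tag{$K_0$}
$$

Then $t_k=1+\alpha_kt_{k+1}$. The main result of [2] is the following.

**Theorem 1.1** ([2, Theorem 2.5]). *Assume $(K_0)$, let $0<\rho_k\le1$, and let $(\mu_k)$ and $(\rho_k\mu_k)$ be positive and nondecreasing. If*

$$
t_{k+1}^2-t_k^2\le t_{k+1}\quad\text{for all }k\ge1, \tag{$K_1$}
$$

*then $F_k=\mathcal O(1/t_k^2)$. If $t_{k+1}^2-t_k^2\le m_0t_{k+1}$ for some $m_0\in[0,1[$ and all $k$, then also $\sum t_{k+1}F_k<+\infty$.*

Neither $(K_1)$ nor the rate involves $\rho_k$ or $\mu_k$. For $\alpha_k=1-\alpha/k$, condition $(K_1)$ amounts to $\alpha\ge3$.

**1.2. Relaxation as a substitute for damping.** Our main result, Theorem 2.3, contains Theorem 1.1. Under a regularity assumption $(R)$, it replaces $(K_1)$ by

$$
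t_{k+1}^2-t_k^2\le t_{k+1}+\frac1{\rho_k}-\frac1{\rho_{k-1}}. \tag{$K_2$}
$$

In its general form it requires neither $(\mu_k)$ nor $(\rho_k\mu_k)$ to be monotone, and it gives rates up to $\mathcal O\big(1/(\mu_k+\rho_k\mu_kt_{k+1}^2)\big)$. Theorem 2.6 adds little-$o$ estimates and weak convergence. Theorem 3.2 shows that the new condition is sharp for regularly behaved parameters.

The model case in [2] is $\alpha_k=1-\alpha/k$, $\rho_k=\beta/k^2$, $\mu_k=\bar\mu k^2$. For $\alpha>1$ and $\dim\mathcal H=\infty$, we find that the exact condition for the rate $\mathcal O(1/k^2)$ is

$$
\beta(3-\alpha)\le2(\alpha-1)^2. \tag{2}
$$

It is also the exact condition for the rate $o(1/k^2)$ and for weak convergence.

**1.3. A continuous model.** This paragraph is motivation only. Put $\tau_k=\rho_k\mu_kt_{k+1}^2$. With time steps $1/t_{k+1}$, (RIPA) discretizes

$$
x''+x'+\tau\nabla\Phi_\mu(x)=0.
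$$

Suppose that $\tau'=m\tau$, that $\mu=\ell\tau$ with $0<\ell<1$, and that $\min\Phi=0$. For $x^*\in S$, consider

$$
E=(\tau-\mu)\Phi_\mu(x)+\tfrac12\|x+x'-x^*\|^2+\tfrac\ell2\|x'\|^2.
$$

Differentiation and convexity give

$$
E'\le\big(m(1-\ell)-1\big)\,\tau\,\Phi(\operatorname{prox}_{\mu\Phi}x)-\ell\|x''\|^2.
$$

So the natural condition is $m(1-\ell)\le1$, whereas Nesterov's condition corresponds to $m\le1$. The gain comes from using $\tau-\mu$ instead of $\tau$ as the weight of the envelope.

**1.4. Earlier work.** In the model case, two separate sufficient conditions were available.

The first is $\alpha\ge3$. It comes from the energy of Nesterov [15] and Beck–Teboulle [8], as used in [2]. Faster rates from growing steps go back to Güler [12] and Attouch–Chbani–Riahi [4]. Continuous versions with Moreau envelopes are due to Boţ–Karapetyants [11] and Le–Simonetto [14]. Without time rescaling, their analyses also need at least $\alpha\ge3$.

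The second comes from cocoercivity and applies to all maximally monotone operators. For (RIPA) it is $\beta<\alpha(\alpha-2)$; see Attouch–Peypouquet [6] and [1]. For the continuous dynamics it was improved to $\beta<(\alpha-1)^2$; see Attouch–László [5], Boţ–Hulett [10] and Marcavillaca–Roldán [16].

Region (2) contains both. For every $\alpha\in\,]1,3[$ it is strictly larger than $\{\beta\le(\alpha-1)^2\}$. For instance, at $\alpha=2.9$ the successive bounds on $\beta$ are $2.61$, $3.61$, and now $72.2$. To our knowledge, both the sufficiency and the necessity of (2) are new. For the unregularized Nesterov flow, Morteza [17] constructed divergent trajectories when $\alpha<3$, by a different method.

We borrow several ideas. Energies with an additional quadratic term appear in [3]. The last step in the proof of weak convergence is that of Jang–Ryu [13] and Boţ–Fadili–Nguyen [9]. The counterexample uses standard convex interpolation [18], and a trajectory that turns slowly through infinitely many directions, in the spirit of Baillon [7].

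## 2. CONVERGENCE RATES FOR (RIPA)

In this section we assume $(K_0)$ and

$$
(H)\quad
\begin{cases}
\bullet\ \Phi\text{ is proper, convex, lower semicontinuous, and }S\neq\emptyset;\\
\bullet\ \alpha_k\ge0,\quad 0<\rho_k\le1,\quad \mu_k>0;\\
\bullet\ \mu_{k+1}\ge(1-\rho_k)\mu_k.
\end{cases}
$$

We normalize $\min\Phi=0$ and fix $x^*\in S$.

### 2.1. Preliminary estimates

Set

$$
h_k=\frac1{t_{k+1}},\quad s_k=\rho_k\mu_k,\quad \nu_k=\mu_k-s_k,\quad c_k=s_kt_{k+1},\quad \tau_k=s_kt_{k+1}^2,\quad T_k=\tau_k-c_k.
$$

We have $\sum h_k=+\infty$ by Lemma A.1, and

$$
c_k=h_k\tau_k,\qquad c_k^2=s_k\tau_k,\qquad h_kT_k=(1-h_k)c_k=c_k-s_k. \tag{3}
$$

Let $q_k=\operatorname{prox}_{\mu_k\Phi}(y_k)$, $f_k=\Phi(q_k)$ and $g_k=(y_k-q_k)/\mu_k\in\partial\Phi(q_k)$. Define

$$
u_k=t_{k+1}(x_{k+1}-x_k),\qquad w_k=(t_k-1)(x_k-x_{k-1}),\qquad z_k=x_k+w_k.
$$

The relations $x_{k+1}=y_k-s_kg_k$ and $t_k-1=\alpha_kt_{k+1}$ give

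$$
y_k=x_k+h_kw_k,\qquad u_k=w_k-c_kg_k,\qquad w_{k+1}=(1-h_k)u_k=w_k-h_k(w_k+T_kg_k), \tag{4}
$$

$$
z_{k+1}=z_k-c_kg_k,\qquad x_{k+1}=(1-h_k)x_k+h_kz_{k+1}=q_k+\nu_kg_k. \tag{5}
$$

**Lemma 2.1.** *For every $k\ge1$,*

$$
F_{k+1}\le f_k+\frac{\nu_k^2}{2\mu_{k+1}}\|g_k\|^2\le f_k+\frac{\nu_k}2\|g_k\|^2, \tag{6}
$$

$$
f_k\le F_k+h_k\langle g_k,w_k\rangle-\frac{\mu_k}2\|g_k\|^2, \tag{7}
$$

$$
f_k\le\langle g_k,z_k-x^*\rangle-(1-h_k)\langle g_k,w_k\rangle-\mu_k\|g_k\|^2, \tag{8}
$$

$$
\max\{f_k,F_{k+1}\}+\frac{\|u_k\|^2}{2\tau_k}\le F_k+\frac{\|w_k\|^2}{2\tau_k}. \tag{9}
$$

*Proof.* For (6), test the minimum defining $\Phi_{\mu_{k+1}}(x_{k+1})$ at $q_k$, and use $\nu_k\le\mu_{k+1}$.

Taking envelopes in $\Phi\ge f_k+\langle g_k,\cdot-q_k\rangle$ gives $F_k\ge f_k+\langle g_k,x_k-q_k\rangle-\frac{\mu_k}2\|g_k\|^2$. Since $x_k-q_k=\mu_kg_k-h_kw_k$, this is (7).

Inequality (8) is $f_k\le\langle g_k,q_k-x^*\rangle$, with $q_k=z_k-(1-h_k)w_k-\mu_kg_k$.

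Finally, (6) and (7) give $\max\{f_k,F_{k+1}\}\le F_k+h_k\langle g_k,w_k\rangle-\frac{s_k}2\|g_k\|^2$. By (3) and (4), this is (9). $\square$

### 2.2. The energy sequence

We treat two cases together, indexed by $\kappa\in\{0,1\}$. Put

$$
\eta_k=0\ \text{ if }\kappa=0,\qquad \eta_k=\min\Big\{1,\frac{\mu_k}{T_k}\Big\}\ \text{ if }\kappa=1.
$$

When $\kappa=1$ we assume

$$
\rho_k\le\tfrac12\ \text{ and }\ t_k\ge2\ \text{ for large }k,\qquad \sum|\eta_{k+1}-\eta_k|<+\infty. \tag{$R$}
$$

The series converges, for example, if $T_k/\mu_k=\rho_kt_{k+1}(t_{k+1}-1)$ is eventually monotone.

Let $(\theta_k)$ be positive weights such that, for large $k$,

$$
\theta_{k+1}\le\theta_k,\qquad
\theta_{k+1}\big(\tau_{k+1}-c_{k+1}-\kappa\mu_{k+1}\big)\le\theta_k\big(\tau_k-\kappa\mu_k\big)_+. \tag{$G_\kappa$}
$$

The main choices are $\theta_k=1$ and $\theta_k=1/s_k$. Define

$$
A_k=(1-\eta_k)T_k=(T_k-\kappa\mu_k)_+,\qquad B_k=\frac{\theta_{k+1}}{\theta_k}A_{k+1},\qquad D_k=A_k+c_k-B_k.
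$$

Condition $(G_\kappa)$ implies $B_k\le A_{k+1}$ and $D_k\ge0$. Our energy is

$$
\mathcal E_k=\theta_k\Big(A_kF_k+\frac12\|z_k-x^*\|^2+\frac{\eta_k}2\|w_k\|^2\Big).
$$

**Proposition 2.2.** *Put $\delta_k=|\eta_{k+1}-\eta_k|$. If $\kappa=0$, then at every index where $(G_0)$ holds,*

$$
\mathcal E_{k+1}+\theta_kD_kF_{k+1}\le\mathcal E_k. \tag{10}
$$

*If $\kappa=1$, then under $(R)$ and $(G_1)$, for large $k$,*

$$
\mathcal E_{k+1}+\frac{\theta_k\eta_kh_k}8\|w_k+T_kg_k\|^2\le\mathcal E_k+20\,\delta_k\big(\theta_k\|w_k\|^2+\theta_{k+1}\|w_{k+1}\|^2\big). \tag{11}
$$

*Proof.* We omit the index when it equals $k$. Multiply the first inequality of (6) by $B$, (7) by $A$, and (8) by $c$, and add. Since $hA-(1-h)c=-\eta hT$, we get

$$
BF_{k+1}+Df\le AF+c\langle g,z-x^*\rangle-\eta hT\langle g,w\rangle-\frac12\Big(A\mu+2c\mu-\frac{B\nu^2}{\mu_{k+1}}\Big)\|g\|^2.
$$

By (4) and (5),

$$
\|z_{k+1}-x^*\|^2-\|z-x^*\|^2=-2c\langle g,z-x^*\rangle+c^2\|g\|^2,
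$$

$$
\|w_{k+1}\|^2-\|w\|^2=-h(2-h)\|w\|^2-2h(1-h)T\langle g,w\rangle+h^2T^2\|g\|^2.
$$

Add these identities with the factors $1/2$ and $\eta/2$, complete the square, and use $\theta_{k+1}\le\theta$. This yields

$$
\mathcal E_{k+1}-\mathcal E_k\le-\frac\theta2\Big(2Df+\eta h(2-h)\|w+Tg\|^2+R\|g\|^2\Big)+\frac{\theta_{k+1}\delta}2\|w_{k+1}\|^2, \tag{12}
$$

where

$$
R=A\mu+2c\mu-c^2-2\eta hT^2-\frac{B\nu^2}{\mu_{k+1}}.
$$

Using $\nu\le\mu_{k+1}$, $B=A+c-D$, $A+c=\tau-\eta T$ and (3), we find

$$
R\ge c\mu-\eta T(2c-s)+D\nu. \tag{13}
$$

If $\kappa=0$, then $R\ge D\nu$, and (10) follows from (12) and (6).

Let now $\kappa=1$, and take $k$ large, so that $h,\rho\le1/2$. We claim that

$$
R\ge-\min\{\eta h,8\delta\}\,T^2. \tag{14}
$$

Since $\mu\ge\eta T$, (13) gives $R\ge-\eta T(c-s)=-\eta hT^2$. This proves (14) when $\eta_{k+1}\le\eta/2$, because then $\delta\ge\eta h$. If $\mu\ge2\eta T$, then (13) gives $R\ge0$.

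It remains to treat the case $\eta_{k+1}>\eta/2$ and $\mu<2\eta T$. From $A_j/\mu_j=1/\eta_j-1$ we obtain

$$
\frac B{\mu_{k+1}}\le\frac{A_{k+1}}{\mu_{k+1}}\le\frac A\mu+\frac{2\delta}{\eta^2}.
$$

As $\nu^2\le4\eta^2T^2$ and $\mu-\nu^2/\mu=s(2-\rho)$, it follows that

$$
R\ge R^0-8\delta T^2,\qquad R^0:=As(2-\rho)+2c\mu-c^2-2\eta hT^2.
$$

If $\mu\le T$, then $A=T-\mu$ and $\eta T=\mu$, so (3) gives $R^0=sT(1-\rho-h)\ge0$. If $\mu>T$, then $A=0$ and $\eta=1$, so $R^0\ge2T(c-hT)-c^2=s\tau(1-2h)\ge0$. This proves (14).

Finally, $\|Tg\|^2\le\frac54\|w+Tg\|^2+5\|w\|^2$ and $2-h\ge\frac32$. With (14), these give

$$
\eta h(2-h)\|w+Tg\|^2+R\|g\|^2\ge\frac{\eta h}4\|w+Tg\|^2-40\,\delta\|w\|^2.
$$

Insert this in (12) and discard $Df\ge0$ to obtain (11). $\square$

### 2.3. Rates for the values

**Theorem 2.3.** *Assume $(H)$, $(K_0)$, and either $(G_0)$, or $(G_1)$ and $(R)$. Let $(x_k)$ be generated by (RIPA).*

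*(i) The sequence $(\theta_k\|x_k-x^*\|^2)$ is bounded, and*

$$
F_k=\mathcal O\Big(\frac1{\theta_k(\tau_k+\mu_k)}\Big),\qquad \max\{f_k,F_{k+1}\}=\mathcal O\Big(\frac1{\theta_k\tau_k}\Big).
$$

*(ii) If $\theta_{k+1}(\tau_{k+1}-m_0c_{k+1})\le\theta_k\tau_k$ for some $m_0<1$ and all large $k$, then $\sum\theta_kc_kF_k<+\infty$.*

*Proof.* (i) Choose $k_0$ such that $(G_\kappa)$ and Proposition 2.2 apply for $k\ge k_0$, and $\sum_{k\ge k_0}\delta_k\le1/640$. Set

$$
M_k=\max\Big\{\tfrac12\theta_{k_0}\|x_{k_0}-x^*\|^2,\ \mathcal E_{k_0},\dots,\mathcal E_k\Big\}.
$$

By (5), $x_k$ is a convex combination of $x_{k_0},z_{k_0+1},\dots,z_k$. Since the weights are nonincreasing and $w_k=z_k-x_k$,

$$
\theta_k\|x_k-x^*\|^2\le2M_k,\qquad\theta_k\|w_k\|^2\le8M_k. \tag{15}
$$

In both cases, Proposition 2.2 therefore gives $\mathcal E_{k+1}\le\mathcal E_k+320\,\delta_kM_{k+1}$. Summing, we get $M_n\le M_{k_0}+M_n/2$ for all $n\ge k_0$. Hence $(M_n)$ is bounded. The error terms in (11) are then summable, so

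$$
\lim_k\mathcal E_k\ \text{exists},\qquad\sum_k\theta_k\eta_kh_k\|w_k+T_kg_k\|^2<+\infty. \tag{16}
$$

We have $\theta_kA_kF_k\le M_k$. Since $\mu_kF_k\le\frac12\|x_k-x^*\|^2$, we also have $\theta_k\mu_kF_k\le M_k$. Moreover $c_k=h_kT_k+s_k\le T_k+\mu_k$, so

$$
\tau_k+\mu_k\le2T_k+2\mu_k\le2A_k+4\mu_k.
$$

Thus $\theta_k(\tau_k+\mu_k)F_k\le6M_k$. The other estimate follows from (9) and (15).

(ii) Here $(G_0)$ holds. With $\kappa=0$ we have $\theta_kD_k\ge(1-m_0)\theta_{k+1}c_{k+1}$, and it suffices to sum (10). $\square$

**Corollary 2.4.** *Assume $(H)$ and $(K_0)$, and let $(\rho_k\mu_k)$ be nondecreasing. Suppose that $(K_1)$ holds, or that $(R)$ holds and $(K_2)$ holds for large $k$. Then*

$$
F_k=\mathcal O\Big(\frac1{t_k^2+1/\rho_k}\Big).
$$

*Proof.* With $\theta_k=1/s_k$, condition $(K_1)$ implies $(G_0)$ and $(K_2)$ implies $(G_1)$. Theorem 2.3 gives $F_k=\mathcal O(\rho_k)$ and $F_{k+1}=\mathcal O(1/t_{k+1}^2)$. $\square$

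With the same weights, Theorem 2.3(ii) gives the second assertion of Theorem 1.1. Under $(K_1)$, inequality (10) also gives the explicit bound $t_{k+1}^2F_{k+1}\le\mathcal E_1$.

**Remark 2.5.** Some restriction on the decrease of $(\mu_k)$ is needed. Let $\Phi$ be the indicator function of $\{0\}$, let $s_k=1$, and let $\mu_k$ repeat the values $1,4,4$. If $\mu_k=1$, then $x_{k+1}=0$ and $x_{k+3}=-\frac9{16}\alpha_{k+1}(1+\alpha_{k+2})x_k$. When $\alpha_k\to1$, this factor tends to $-9/8$.

### 2.4. Little-$o$ estimates and convergence of the iterates

The next result does not require strict inequality in $(G_\kappa)$.

**Theorem 2.6.** *In Theorem 2.3, suppose that $\inf\theta_k>0$ and $\inf\mu_k>0$. Suppose also that one of the following holds:*

*(a) $\rho_kt_{k+1}^2\to+\infty$;*

*(b) $(G_1)$ and $(R)$ hold, and $0<\inf\rho_kt_{k+1}^2\le\sup\rho_kt_{k+1}^2<+\infty$.*

*Then $\mu_kF_k\to0$, and $(x_k)$ converges weakly to a point of $S$. In case (b),*

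$$
F_k=o\Big(\frac1{\tau_k+\mu_k}\Big),\qquad\|x_k-x_{k-1}\|=o\Big(\frac1{t_k}\Big).
$$

*Proof.* By Theorem 2.3, $(x_k)$ is bounded, and in case (a) we have $\mu_kF_k=\mathcal O(\mu_k/\tau_k)\to0$.

*Velocities in case (b).* Here $\eta_k$ is bounded away from zero, so (16) gives

$$
\varepsilon_k^2:=\sum_{i\ge k}h_i\|w_i+T_ig_i\|^2\to0.
$$

Fix $L\ge1$. For large $k$, let $n>k$ be the first index with $\sum_{i=k}^{n-1}h_i\ge L$. This sum is at most $2L$. By (4) and the Cauchy–Schwarz inequality, $\|w_j-w_k\|\le\sqrt{2L}\,\varepsilon_k$ for $k\le j\le n$. Also

$$
x_n-x_k=\sum_{i=k}^{n-1}\frac{h_i}{1-h_i}\,w_{i+1},
$$

and the coefficients add up to at least $L$. Hence $\|w_k\|\le\|x_n-x_k\|/L+\sqrt{2L}\,\varepsilon_k$. Letting $k\to\infty$ and then $L\to\infty$ gives $w_k\to0$. Since $t_k\ge2$, this is the velocity estimate.

*Values in case (b).* Take $L=1$. Some $j=j(k)\in[k,n-1]$ satisfies $\|w_j+T_jg_j\|\le\varepsilon_k$, so $T_jg_j\to0$ as $k\to\infty$. Since $\mu_j/T_j\le2/(\rho_jt_{j+1}^2)$ is bounded, $\mu_jg_j\to0$. Moreover $\|x_j-x_k\|\le2\sup_{i>k}\|w_i\|\to0$. Therefore

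$$
q_j-x_k=x_j-x_k+h_jw_j-\mu_jg_j\to0,\qquad 0\le\mu_jf_j\le\langle\mu_jg_j,q_j-x^*\rangle\to0.
$$

Let $b=\sup\rho_it_{i+1}^2$. Since $\rho_i\le\min\{1/2,bh_i\}$ for large $i$, assumption $(H)$ gives $\mu_j\ge\mu_k\prod_{i=k}^{j-1}(1-\rho_i)\ge e^{-2b}\mu_k$. Thus

$$
\mu_kF_k\le\mu_kf_j+\tfrac12\|x_k-q_j\|^2\to0.
$$

As $\tau_k\le b\mu_k$, the estimate of the values follows.

*Weak convergence in both cases.* By (1), $x_k-p_k\to0$ and $\Phi(p_k)\to0$. So every weak sequential cluster point of $(x_k)$ lies in $S$. Let $x^*$ and $x^{**}$ be two such points. The corresponding energies converge by (16), and $\theta_k$ has a positive limit. Subtracting the energies shows that $\langle z_k,x^*-x^{**}\rangle$ converges. By (5) and Lemma A.1, so does $\langle x_k,x^*-x^{**}\rangle$. Its limit equals both $\langle x^*,x^*-x^{**}\rangle$ and $\langle x^{**},x^*-x^{**}\rangle$, so $x^*=x^{**}$. $\square$

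## 3. SHARPNESS OF THE RESULTS

In this section $\mathcal H$ is infinite-dimensional, and the parameters satisfy $(H)$ and $(K_0)$. It suffices to build examples in a separable Hilbert space. One then embeds that space isometrically in $\mathcal H$ and composes $\Phi$ with the orthogonal projection.

### 3.1. A lower bound for the values

**Proposition 3.1.** *Put $\Lambda_k=\mu_k+\sum_{i<k}c_i$, and let $0<\varepsilon_k\to0$. There are a Lipschitz convex function $\Phi$ with $\min\Phi=0$ and initial points $x_0=x_1$ such that $\limsup\Lambda_k\Phi(p_k)/\varepsilon_k=+\infty$.*

*Proof.* Choose $2\le k_1<k_2<\cdots$ with $\varepsilon_{k_n}\le8^{-n}$. On $\ell^2$, take

$$
\Phi(x)=\sum_n\gamma_n(x^{(n)})_+,\qquad\gamma_n=\frac{2^{-n}}{2\Lambda_{k_n}},\qquad x_0=x_1=(2^{-n})_n.
$$

Since $\Lambda_{k_n}\ge c_1$, the function $\Phi$ is Lipschitz. The $n$-th coordinate of each of its subgradients lies in $[0,\gamma_n]$. By (5), $x_k^{(n)}\ge2^{-n}-\gamma_n\sum_{i<k}c_i$, and hence $p_k^{(n)}\ge2^{-n}-\gamma_n\Lambda_k$. It follows that $\Phi(p_{k_n})\ge4^{-n}/(4\Lambda_{k_n})$. $\square$

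### 3.2. Divergence beyond the threshold

Put $\ell_k=\mu_k/\tau_k=1/(\rho_kt_{k+1}^2)$ and $\sigma_k=\sum_{i<k}h_i$. Call the parameters *regular* if $(\mu_k)$ is nondecreasing, $(\ell_k)$ is eventually monotone, $t_k\to+\infty$, and there are real numbers $d,\ell,m$ such that

$$
t_{k+1}-t_k\to d,\qquad\ell_k\to\ell,\qquad\ell_{k+1}-\ell_k=o(h_k),\qquad\frac{\tau_{k+1}}{\tau_k}=1+mh_k+o(h_k).
$$

For such parameters,

$$
\frac{(\tau_{k+1}-\mu_{k+1})-(\tau_k-\mu_k)}{c_{k+1}}\to m(1-\ell).
$$

So $(G_1)$ holds with $\theta_k=1$ when $m(1-\ell)<1$. We now consider the reverse inequality.

**Theorem 3.2.** *Let the parameters be regular, with $\ell<1$ and $m(1-\ell)>1$. There are a Lipschitz convex function $\Phi$ with $\min\Phi=0$, initial points $x_0=x_1$, and constants $\varepsilon,C>0$ such that, for large $k$,*

$$
\|x_k\|\ge Ce^{\varepsilon\sigma_k},\qquad\tau_k\Phi(p_k)\ge Ce^{2\varepsilon\sigma_k}.
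$$

*In particular, both quantities tend to $+\infty$.*

*Proof.* We first prescribe the trajectory and then construct $\Phi$. Note that $m>1$.

**Step 1: a slowly turning curve.** Define $U:\mathbb R\to L^2(\mathbb R)$ by $U(a)(\xi)=(2/\pi)^{1/4}e^{-(\xi-a)^2}$. This curve is smooth. With $N(a)=e^{-a^2/2}$, it satisfies

$$
\langle U^{(i)}(b),U^{(j)}(b+a)\rangle=(-1)^iN^{(i+j)}(a).
$$

Let $\delta=\frac14(1-\ell-\frac1m)>0$. For $\omega\in\,]0,1]$, set $\varepsilon=\delta\omega^2$ and

$$
X(\sigma)=\omega^{-1}e^{\varepsilon\sigma}U(\omega\sigma),\qquad\Gamma=-X'-X'',\qquad Q=X-\ell\,\Gamma.
$$

For all $i,j$ we have

$$
\langle X^{(i)}(\sigma),X^{(j)}(\sigma+v)\rangle=e^{2\varepsilon\sigma}\langle X^{(i)}(0),X^{(j)}(v)\rangle, \tag{17}
$$

and the last inner product tends to $0$ as $|v|\to\infty$. Introduce

$$
J(v)=\langle\Gamma(0),Q(v)\rangle,\qquad P(v)=\langle\Gamma'(0)-m\Gamma(0),Q'(v)\rangle,\qquad\phi=-\frac{J'(0)}{m-2\varepsilon}.
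$$

Write $a=\omega v$. Then

$$
\Gamma(0)=-\big(U'+\omega(\delta U+U'')+\omega^2V_1\big)(0),\qquad Q(v)=e^{\delta\omega a}\big(\omega^{-1}U+\ell U'+\omega V_2\big)(a),
$$

where $V_1,V_2$ are linear combinations of $U,U',U''$ with coefficients bounded in $\omega$. Each function $e^{\delta\omega a}N^{(i)}(a)$ is bounded uniformly in $a$ and $\omega$. Hence, uniformly in $v\in\mathbb R$,

$$
J(v)=e^{\delta\omega a-a^2/2}\big(-v-\delta+(1-\ell)(1-a^2)\big)+\mathcal O(\omega).
$$

As $\omega\to0$, we also have $\Gamma(0)\to-U'(0)$, $\Gamma'(0)\to0$, and $Q'(v)\to U'(0)$ locally uniformly in $v$. Since $\|U'(0)\|=1$, it follows that $P\to m$ locally uniformly, $\phi\to1/m$, and $J(0)-\phi\to3\delta$.

Fix $L\ge1$ such that $e^v\ge2m(v+1)$ for $v\ge L$. Then fix $\omega$ so small that

$$
m-2\varepsilon>1,\qquad\phi>\frac1{2m},\qquad J(0)-\phi>2\delta,\qquad P\ge1\ \text{ on }[-L,L], \tag{18}
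$$

$$
J(v)\le\delta\quad(v\ge1),\qquad J(v)\le|v|+1+\delta\quad(v\le0). \tag{19}
$$

**Step 2: sampling.** Set $x_k=X(\sigma_k)$ for $k\ge1$, and $x_0=x_1$. Define $y_k$ as in (RIPA), and put

$$
g_k=(y_k-x_{k+1})/s_k,\qquad q_k=y_k-\mu_kg_k,\qquad\Gamma_k=\tau_kg_k.
$$

The identities (4) are algebraic, so they remain valid. With $\chi_k=h_{k-1}/h_k=1+dh_k+o(h_k)$, they give, for $k\ge2$,

$$
\Gamma_k=-\frac{u_k-u_{k-1}}{h_k}-\chi_ku_{k-1},\qquad q_k=x_k+h_kw_k-\ell_k\Gamma_k. \tag{20}
$$

Write $o_k$ for any vector of norm $o(e^{\varepsilon\sigma_k})$. Taylor's formula gives

$$
u_k=\Big(X'+\frac{h_k}2X''+\frac{h_k^2}6X'''\Big)(\sigma_k)+h_k^2o_k.
$$

The same formula holds for $u_{k-1}$, with $-\chi_kh_k$ in place of $h_k$. Therefore $w_k=X'(\sigma_k)+o_k$, $q_k=Q(\sigma_k)+o_k$, and

$$
\Gamma_k=\Gamma(\sigma_k)+h_k\Big(\frac{1-d}2X''-dX'\Big)(\sigma_k)+h_ko_k.
$$

Since $h_{k+1}\sim h_k$, we deduce $\Gamma_{k+1}-\Gamma_k=h_k(\Gamma'(\sigma_k)+o_k)$ and $h_{k+1}w_{k+1}-h_kw_k=h_ko_k$. By (20) and regularity,

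$$
g_k-g_{k+1}=\frac{h_k}{\tau_k}\big((m\Gamma-\Gamma')(\sigma_k)+o_k\big),\qquad q_k-q_{k+1}=-h_k\big(Q'(\sigma_k)+o_k\big). \tag{21}
$$

Put $\zeta_k=e^{2\varepsilon\sigma_k}/\tau_k$. Then $\log(\zeta_k/\zeta_{k+1})=(m-2\varepsilon+o(1))h_k$. By (18), $\zeta_k\to0$ and

$$
\zeta_j\ge e^{\sigma_k-\sigma_j}\zeta_k\quad\text{for }k\ge j\text{ and }j\text{ large}. \tag{22}
$$

The vector $u_k$ is an average of $X'$, and $(u_k-u_{k-1})/h_k$ is $(1+\chi_k)/2$ times an average of $X''$. So, for all $k\ge1$, both $\Gamma_k$ and $q_k$ lie in a fixed multiple of the closed convex hull of

$$
\{\pm X^{(i)}(\sigma):\ i\le2,\ |\sigma-\sigma_k|\le1\}.
$$

By (17), $|\langle g_k,q_j\rangle|\le\zeta_k\psi(\sigma_j-\sigma_k)$ for all $j,k\ge1$, where $\psi$ is bounded and vanishes at infinity. Use this bound when $|\sigma_j-\sigma_k|$ is large, and the expansions above when it is bounded. Since $J$ also vanishes at infinity, we obtain

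$$
\langle g_k,q_j\rangle=\zeta_k\big(J(\sigma_j-\sigma_k)+o(1)\big)\quad\text{as }\min\{j,k\}\to\infty. \tag{23}
$$

**Step 3: the convexity inequalities for large indices.** Define

$$
f_k=\sum_{i\ge k}\langle g_i,q_i-q_{i+1}\rangle.
$$

By (21), the general term is equivalent to $-J'(0)h_i\zeta_i$, and hence to $\phi(\zeta_i-\zeta_{i+1})$. So the series converges and $f_k\sim\phi\zeta_k$.

Add an index $\infty$, with $q_\infty=g_\infty=0$ and $f_\infty=0$, and set

$$
I_{jk}=f_j-f_k-\langle g_k,q_j-q_k\rangle.
$$

By Step 2, the whole family $(I_{jk})$ is bounded. We claim that there is $k_1$ such that $I_{jk}\ge0$ whenever $k_1\le j,k\le\infty$.

For large finite $k$ we have $I_{k\infty}=f_k>0$. By (18) and (23), we also have $I_{\infty k}=\langle g_k,q_k\rangle-f_k\ge2\delta\zeta_k$. Now let $j,k$ be large and finite, and put $v=\sigma_j-\sigma_k$. Note that $I_{jk}=f_j+I_{\infty k}-\langle g_k,q_j\rangle$.

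- If $v\ge L$, then (19) and (23) give $\langle g_k,q_j\rangle\le2\delta\zeta_k$. So $I_{jk}\ge0$.
- If $v\le-L$, they give $\langle g_k,q_j\rangle\le(|v|+1+2\delta)\zeta_k$. By (18) and (22), $f_j\ge e^{|v|}\zeta_k/(2m)\ge(|v|+1)\zeta_k$. So $I_{jk}\ge0$.
- If $|v|\le L$, then (21) and (18) show that, for all $n,i$ between $j$ and $k$,
$$
\langle g_n-g_{n+1},q_i-q_{i+1}\rangle=h_nh_i\zeta_n\big(P(\sigma_i-\sigma_n)+o(1)\big)\ge0.
$$
The number $I_{jk}$ is a sum of such terms. Indeed, it equals $\sum_{i=k}^{j-1}\langle g_k-g_i,q_i-q_{i+1}\rangle$ if $j\ge k$, and $\sum_{i=j}^{k-1}\langle g_i-g_k,q_i-q_{i+1}\rangle$ if $j<k$.

This proves the claim.

**Step 4: an auxiliary coordinate.** One more dimension will take care of the indices below $k_1$. Run (RIPA) on $\Psi(\xi)=\lambda\xi^2/2$, $\xi\in\mathbb R$, from $\tilde x_0=\tilde x_1=1$, and mark the resulting quantities with a tilde.

Each $\tilde q_k$ is a rational function of $\lambda$, equal to $1$ at $\lambda=0$. For fixed $k$ and $\lambda\to0$, we have $\tilde g_k=\lambda+\mathcal O(\lambda^2)$. By (4), $\tilde w_k=-a_k\lambda+\mathcal O(\lambda^2)$ with $a_k\ge0$. Hence

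$$
\tilde q_k-\tilde q_{k+1}=(h_{k+1}a_{k+1}+\mu_{k+1}-\nu_k)\lambda+\mathcal O(\lambda^2).
$$

The coefficient of $\lambda$ is positive, so these rational functions are pairwise distinct. Fix $\lambda>0$ outside a countable set, so that the numbers $\tilde q_k$ are pairwise distinct and nonzero.

Since $m>1$, the weights $\theta_k=\tau_k^{-1}\prod_{i\le k}(1+h_i)$ satisfy $(G_0)$, and $\theta_k\tau_k\to\infty$. Theorem 2.3(i) then gives $\tilde q_k\to0$.

We also need $(\tilde x_k)$ to be bounded. Put $b_k=\ell_k+1/(\lambda\tau_k)$ and $r_k=h_k^2/b_k\in\,]0,1[$. Then $\tilde x_{k+1}=(1-r_k)\tilde y_k$, and expanding the squares gives

$$
\tilde x_k^2+b_k\tilde w_k^2-\tilde x_{k+1}^2-b_k\tilde u_k^2=(\tilde x_k-\tilde y_k)^2+r_k(1-r_k)\tilde y_k^2\ge0.
$$

For large $k$ we have $\tau_{k+1}\ge\tau_k$ and $\ell_{k+1}\le(1+h_k)\ell_k$; when $\ell=0$, the latter follows from monotonicity. Thus $(1-h_k)^2b_{k+1}\le b_k$, and $\tilde x_k^2+b_k\tilde w_k^2$ is eventually nonincreasing. So $(\tilde x_k)$ is bounded. Since $\alpha_k\to1$, so is $(\tilde y_k)$.

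**Step 5: the function.** Set $\tilde q_\infty=\tilde g_\infty=0$. For $M>0$, define in $L^2(\mathbb R)\times\mathbb R$

$$
\hat x_k=(x_k,M\tilde x_k),\qquad\hat f_k=f_k+M^2\Psi(\tilde q_k),
$$

and define $\hat y_k,\hat q_k,\hat g_k$ in the same way as $\hat x_k$. Then

$$
\hat f_j-\hat f_k-\langle\hat g_k,\hat q_j-\hat q_k\rangle=I_{jk}+\frac{\lambda M^2}2(\tilde q_j-\tilde q_k)^2. \tag{24}
$$

By Step 4, $|\tilde q_j-\tilde q_k|$ is bounded away from zero over the pairs $j\ne k$ with $\min\{j,k\}<k_1$. Since $(I_{jk})$ is bounded, we can choose $M$ so that (24) is nonnegative for all $j,k\le\infty$. Enlarging $M$, we also have $I_{jk}+M^2\Psi(\tilde q_j)\ge0$ for all $j\le\infty$ and $k\ge k_1$.

Let $\Phi(x,\xi)$ be the supremum of the affine functions

$$
\hat f_k+\langle\hat g_k,(x,\xi)-\hat q_k\rangle\quad(1\le k\le\infty),\qquad f_k+\langle g_k,x-q_k\rangle\quad(k\ge k_1).
$$

By the choice of $M$, we have $\Phi(\hat q_j)=\hat f_j$ and $\hat g_j\in\partial\Phi(\hat q_j)$ for all $j\le\infty$. The index $\infty$ shows that $\min\Phi=\Phi(0)=0$. The slopes are bounded, so $\Phi$ is Lipschitz.

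Since $\hat y_k=\hat q_k+\mu_k\hat g_k$, we have $\hat q_k=\operatorname{prox}_{\mu_k\Phi}(\hat y_k)$. Hence $(\hat x_k)$ is generated by (RIPA), and $\|\hat x_k\|\ge e^{\varepsilon\sigma_k}/\omega$.

Finally, let $\hat p_k=\operatorname{prox}_{\mu_k\Phi}(\hat x_k)$. By nonexpansiveness,

$$
\|\hat p_k-\hat q_k\|\le\|\hat x_k-\hat y_k\|\le h_k\|w_k\|+\mathcal O(1)=o(e^{\varepsilon\sigma_k}).
$$

As $\|g_k\|=\mathcal O(e^{\varepsilon\sigma_k}/\tau_k)$, the second family of affine functions gives

$$
\Phi(\hat p_k)\ge f_k-\|g_k\|\,\|\hat p_k-\hat q_k\|=(\phi+o(1))\zeta_k.\qquad\square
$$

## 4. APPLICATION TO POWER-LAW PARAMETERS

In this section

$$
\rho_k=\min\{1,\beta/k^r\},\qquad\mu_k=\bar\mu k^{r'},\qquad\beta,\bar\mu>0,\quad r,r'\ge0.
$$

### 4.1. The case $\alpha_k=(1-\alpha/k)_+$

**Corollary 4.1.** *Let $\dim\mathcal H=\infty$, $\alpha>1$, $r\le2$, and $\gamma:=2+r'-r\ge1$. Put $\ell=0$ if $r<2$, and $\ell=(\alpha-1)^2/\beta$ if $r=2$. The following are equivalent, where (b)–(d) are required for every $\Phi$ as in $(H)$ and all $x_0,x_1$:*

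*(a) $\gamma(1-\ell)\le\alpha-1$;*

*(b) $\Phi(p_k)-\min\Phi=\mathcal O(k^{-\gamma})$;*

*(c) $(x_k)$ is bounded;*

*(d) $(x_k)$ converges weakly to a minimizer.*

*If $r=2$ and (a) holds, then $F_k=o(k^{-r'})$ and $\|x_k-x_{k-1}\|=o(1/k)$.*

*Proof.* Condition $(K_0)$ holds, and $t_{k+1}=k/(\alpha-1)$ for large $k$; see [2, Section 3.1]. So $\tau_k$ is eventually proportional to $k^\gamma$, and the parameters are regular with $m=\gamma/(\alpha-1)$. If (a) fails, Theorem 3.2 shows that (b), (c) and (d) fail.

Suppose that (a) holds. Take $\theta_k=1$, with $\kappa=0$ if $r<2$ and $\kappa=1$ if $r=2$. Condition $(G_\kappa)$ becomes

$$
1-\ell-\frac{\alpha-1}k\le(1-\ell)_+\Big(1-\frac1k\Big)^\gamma.
$$

This is clear if $\ell\ge1$. Otherwise it follows from (a) and Bernoulli's inequality. When $r=2$, the sequence $T_k/\mu_k$ eventually equals $\ell^{-1}(1-(\alpha-1)/k)$, so $(R)$ holds. Now apply Theorem 2.3, together with case (a) of Theorem 2.6 if $r<2$ and case (b) if $r=2$. $\square$

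Here $\Lambda_k$ is of order $k^\gamma$. By Proposition 3.1, no bound $\mathcal O(\varepsilon_kk^{-\gamma})$ with a prescribed sequence $\varepsilon_k\to0$ holds for all $\Phi$. For $r=r'=2$, condition (a) is (2). Figure 1 compares the corollary with the results of Attouch and Cabot.

| Condition | Conclusion | Reference |
|---|---|---|
| $\alpha\ge3$ | $F_k=\mathcal O(k^{-2})$ | [2] |
| $\beta<\alpha(\alpha-2)$ | weak convergence and $x_k-p_k\to0$, which imply $F_k=o(k^{-r'})$ | [1] |
| $\beta(r'+1-\alpha)\le r'(\alpha-1)^2$ | weak convergence and $F_k=o(k^{-r'})$ | Corollary 4.1 |
| $\beta(r'+1-\alpha)>r'(\alpha-1)^2$ | for some $\Phi$, unbounded iterates and $k^{r'}F_k\to\infty$ | Theorem 3.2 |

Figure 1: (RIPA) with $\alpha>1$, $r=2$ and $r'\ge2$.

**Remark 4.2.** The sufficiency of (a) holds in every Hilbert space, but our proof of necessity uses infinite dimension. We do not determine the threshold in a fixed finite dimension, nor the exact worst-case exponent when (a) fails.

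### 4.2. The case $\alpha_k=(1-\alpha/k^q)_+$

For $0<q<1$, the rate obtained in [2, Section 3.2] is $o(k^{-1-q})$. Theorem 2.3(ii), followed by the argument of [2, Theorem 2.9], improves it whenever $r'>r$.

**Corollary 4.3.** *Let $\alpha>0$, $0<q<1$ and $r'\ge r$. Then $F_k=o\big(k^{-(1+q+r'-r)}\big)$. If $r\le1+q$, this rate is optimal in the sense of Proposition 3.1.*

*Proof.* By [2, Proposition 3.1], $(K_0)$ holds and $t_{k+1}\sim k^q/\alpha$. Hence $t_{k+1}-t_k=(1-\alpha_k)t_{k+1}-1\to0$, and $\tau_{k+1}/\tau_k=1+o(h_k)$. Theorem 2.3(ii), with $\theta_k=1$, gives $\sum c_kF_k<+\infty$.

Put $W_k=F_k+\|w_k\|^2/(2\tau_k)$. By (4) and (9), for large $k$ we have $W_{k+1}\le W_k$ and

$$
\tau_{k+1}W_{k+1}+\frac{h_k}2\|u_k\|^2\le\tau_kW_k+c_{k+1}F_{k+1}.
$$

So $\sum h_k\|u_k\|^2<+\infty$. Since $\|w_{k+1}\|\le\|u_k\|$ and $h_{k+1}\sim h_k$, this gives $\sum c_kW_k<+\infty$. By monotonicity, $W_k\sum_{k/2\le i\le k}c_i\to0$. The last sum is of order $k^{1+q+r'-r}$, and so is $\Lambda_k$ when $r\le1+q$. $\square$

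## APPENDIX A. AN AUXILIARY RESULT

**Lemma A.1.** *Let $\alpha_k\ge0$ satisfy $(K_0)$, and put $h_k=1/t_{k+1}$. Then $\sum h_k=+\infty$. Consequently, if real sequences satisfy $a_{k+1}=(1-h_k)a_k+h_kb_k$ and $b_k\to b$, then $a_k\to b$.*

*Proof.* If $\alpha_k=0$ infinitely often, then $t_k=1$ infinitely often, and the series diverges. Otherwise, let $\alpha_k>0$ for $k\ge n$. The positive numbers $r_k=t_k\prod_{j=n}^{k-1}\alpha_j$ are tails of the series defining $t_n$, so they tend to $0$. Since $r_{k+1}/r_k=1-1/t_k$, we get $\sum1/t_k=+\infty$.

For the second assertion, fix $\varepsilon>0$. For large $k$,

$$
(|a_{k+1}-b|-\varepsilon)_+\le(1-h_k)(|a_k-b|-\varepsilon)_+.
$$

Hence $\limsup|a_k-b|\le\varepsilon$. $\square$
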